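# Estimate Instance-level Risk in Multiple Instance Learning without the Class Prior: Identification and Optimal Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

In *Multiple Instance Learning* (MIL), the learner is told only whether each bag contains a positive instance. Peng and Zhang (2019) showed that the instance-level risk can be estimated from such data if the instances are i.i.d. and the class prior is known. In this paper, we remove the known prior and allow the labels inside a bag to be arbitrarily dependent. We prove that, if instances are independent given their labels, the prior is determined by the largest root of an observable polynomial whenever the two class distributions differ. No irreducibility or anchor set is needed. From order $n$ bags, our risk estimator converges uniformly at the optimal rate $n^{-1/(2r_0)}$, where $r_0$ is the smallest possible number of positives in a positive bag. We also determine the distribution-free minimax excess error for every VC class of dimension at least two and bags of size $k$. It is of order $n^{-1/(2k)}$ when positive bags are a minority and $n^{-1/(4k)}$ when bag labels are balanced, and it does not vanish when positive bags are a majority.

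## 1 Introduction

A training example in MIL is a bag of instances together with the maximum of their hidden binary labels [Dietterich et al., 1997]. Often the hidden labels are the real target. One may want to find the diseased region of an image, for example, when only whole images have been diagnosed.

Peng and Zhang [2019] approach this task by rewriting the instance-level risk in terms of two observable distributions, that of all instances and that of instances in negative bags. Their Theorems 1 and 2 show that the resulting estimator is unbiased and converges uniformly. The estimator takes the class prior as an input, although the prior is a statistic of the missing labels. The two observable distributions do not determine it, so general-purpose prior estimators need extra assumptions on the classes or side information.

In this work, we show that the definition of a positive bag already supplies the missing information. Take a score $g$ and multiply $t-g(x)$ over the instances of a positive bag. If $t$ is the mean of $g$ in the positive class, at least one factor is centered, so the product has mean zero. This holds however many positives there are and wherever they sit. Our contributions are the following:

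- We prove that the prior is identifiable under arbitrary label dependence as soon as the class distributions differ (Theorem 1).
- We give a uniform convergence bound for a risk estimator that is not told the prior (Theorem 2), with matching lower bounds (Theorem 3). The rate is $n^{-1/2}$ whenever bags with exactly one positive occur, which includes the i.i.d. case.
- We find the minimax excess error with no assumption on the class distributions. The upper and lower bounds match simultaneously in the sample size, bag size, VC dimension and confidence (Theorem 4).

## 2 Related Work

Earlier work falls into two groups, according to whether it analyzes bags or estimates a prior from single instances.

In the first group, Blum and Kalai [1998] reduce realizable MIL with i.i.d. instances to learning with one-sided noise. Sabato and Tishby [2012] allow dependent instances and bound the bag-level error. Doran and Ray [2016] learn instance concepts from bags viewed as distributions, with labels that are functions of the instances. Among risk-rewriting methods, Wei et al. [2023] use weights built from the unknown label posterior, and Zhang et al. [2025] assume that the number of positives in each tuple is known. The estimator of Peng and Zhang [2019] is the positive-unlabeled (PU) estimator of du Plessis et al. [2015] with the classes exchanged.

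In the second group, Blanchard et al. [2010] identify the prior under *irreducibility*, meaning that the unobserved class has no mixture component equal to the observed class. Rates have been proved under stronger anchor or separability conditions [Scott, 2015; Ramaswamy et al., 2016]. Zhu et al. [2023] replace irreducibility by a known tight bound on the posterior. Without further assumptions, Mansouri and Ben-David [2025] show that agnostic PU learning with an unknown prior is impossible, and that only a multiplicative approximation can be guaranteed. Theorem 4 shows exactly when bags remove this obstacle.

The closest identification result we know is that of Hirose et al. [2026]. They obtain mixture proportions from a quadratic moment equation when two features are independent given one shared label. In a bag, each instance has its own label, and the joint law of these labels is unknown.

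Several of our ideas have precedents. Conditional independence is a classical source of identifiability [Hall and Zhou, 2003; Allman et al., 2009]. Recovering mixture components as roots of a polynomial appears in Lindsay [1989], and encoding an "or" by a vanishing product appears in Vidal et al. [2005]. Our one-sided prior estimate follows the lower confidence bounds of Blanchard et al. [2010]. Abraham et al. [2023] also estimate a separating direction as a first step. Our worst-case lower bound uses moment matching, as in the theory of finite mixtures [Chen, 1995; Heinrich and Kahn, 2018].

## 3 Preliminaries and Problem Statement

### 3.1 Multiple Instance Learning

Fix $k\ge2$ and two distributions $P_0,P_1$ on an instance space $\mathcal X$. A bag is generated in two steps:

- Its size $K\in\{1,\dots,k\}$ and labels $y_1,\dots,y_K\in\{0,1\}$ are drawn from an arbitrary, unknown joint law.
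- Given these, the instances $x_j\sim P_{y_j}$ are drawn independently.

We call $P_0$, $P_1$ and the label law a *model*. Bags of i.i.d. labeled instances are a special case.

Let $W=\sum_jy_j$. The learner sees the instances and the bag label $Y=\mathbb I(W\ge1)$. Define
$$\theta=\mathrm P(Y=1)\in(0,1),\qquad \pi=\frac{\mathbb EW}{\mathbb EK},\qquad q_r=\mathrm P(W\le r\mid Y=1),$$
and let $r_0=\min\{r:q_r>0\}$. Here $\pi$ is the prior of the positive class.

We write $Pg=\int g\,dP$, $D=P_1-P_0$ and $P_X=P_0+\pi D$. Pooling the instances of all bags gives $P_X$, and pooling those of negative bags gives $P_0$, so both are observable.

The sample consists of $2n$ independent bags, split into halves $S'$ and $S$. In $S$, let $N$ be the number of instances, $m$ the number of instances in negative bags, and $n_+$ the number of positive bags. Let $\hat P_X$ and $\hat P_0$ be the empirical distributions of these $N$ and $m$ instances. A prime on a sample quantity refers to $S'$.

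### 3.2 Instance-level Risk Minimization in MIL

For a loss $L$ with values in $[0,M]$, the instance-level risk of $f$ is
$$R_L(f)=\pi P_1L(f,1)+(1-\pi)P_0L(f,0)=P_XL(f,1)+(1-\pi)P_0\big(L(f,0)-L(f,1)\big).$$
For $p\in[0,1]$, let
$$\hat R_{L,p}(f)=\hat P_XL(f,1)+(1-p)\hat P_0\big(L(f,0)-L(f,1)\big).\tag{1}$$
The estimator of Peng and Zhang is $\hat R_{L,\pi}$. Our goal is to estimate and minimize $R_L$ over a class $\mathcal F$ when $\pi$ is unknown.

### 3.3 Standard Inequalities

For a class $\mathcal G$ of $[0,1]$-valued functions and independent uniform signs $\epsilon_i$, let
$$\mathfrak R_j(\mathcal G)=\sup_{x_1,\dots,x_j}\mathbb E\sup_{g\in\mathcal G}\Big|\frac1j\sum_{i=1}^j\epsilon_ig(x_i)\Big|.$$
We assume that all suprema and selections are measurable. Besides the inequalities of Hoeffding, McDiarmid and Pinsker, we use three facts.

**(F1)** If $x_1,\dots,x_j$ are independent, not necessarily with the same law, then with probability at least $1-e^{-\ell}$,
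$$\sup_{g\in\mathcal G}\Big|\frac1j\sum_i\big(g(x_i)-\mathbb Eg(x_i)\big)\Big|\le2\mathfrak R_j(\mathcal G)+\sqrt{\frac{\ell}{2j}}.$$
This is symmetrization combined with McDiarmid's inequality [Bartlett and Mendelson, 2002].

**(F2)** A binary class of VC dimension $d\ge1$ has $\mathfrak R_j\le C\sqrt{d/j}$ for an absolute constant $C$ [Vershynin, 2018, Section 8.3].

**(F3)** We have $\mathrm{KL}\le\chi^2$, and the two error probabilities of any test between two laws sum to at least $\frac12e^{-\mathrm{KL}}$ [Tsybakov, 2009, Chapter 2]. In particular, if $\delta\le1/16$ and $\mathrm{KL}\le\frac14\log(1/\delta)$, one of the error probabilities exceeds $\delta$.

## 4 Methodology

### 4.1 Identify $\pi$ without Instance Labels

For $g:\mathcal X\to[0,1]$, define the observable polynomial
$$F_g(t)=\mathbb E\Big[\prod_{j=1}^K\big(t-g(x_j)\big)\ \Big|\ Y=1\Big].$$

**Theorem 1.** *If $P_Xg>P_0g$, then the largest real root $b$ of $F_g$ equals $P_1g$, and*
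$$\pi=\frac{P_Xg-P_0g}{b-P_0g}.\tag{2}$$
*Consequently, whenever $P_0\ne P_1$, the law of a labeled bag determines $\pi$, $P_1$ and $R_L$.*

*Proof.* Put $a=P_0g$ and $b=P_1g$. Since $P_Xg-a=\pi(b-a)$, we have $b>a$ and Eq. (2) holds. Conditioning on the labels gives
$$F_g(t)=\mathbb E\big[(t-b)^W(t-a)^{K-W}\mid Y=1\big].\tag{3}$$
Every positive bag has $W\ge1$, so $F_g(b)=0$. For $t>b$ all factors are positive, so $F_g(t)>0$. Thus $b$ is the largest real root.

If $P_0\ne P_1$, then $P_X\ne P_0$, so some indicator $g$ has $P_Xg>P_0g$. This determines $\pi$, and then $P_1=P_0+(P_X-P_0)/\pi$. ∎

The condition $P_0\ne P_1$ cannot be dropped. If it fails, all label laws on bags of size $k$ with the same $\theta$ produce the same data.

### 4.2 Consistency with a Bounded Loss Function

Let $\mathcal G$ be a class of $[0,1]$-valued scores that is closed under $g\mapsto1-g$, and let $\Delta=\sup_{g\in\mathcal G}Dg$. For $\delta\in(0,1)$, put $\ell=\log(20/\delta)$ and
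$$\xi=\frac{k\sqrt{n\ell/2}}{N}+\sqrt{\frac{2\ell}{m}},\qquad \eta=\frac{k+1+\sqrt{2\ell}}{\sqrt{n_+}},\qquad \sigma(\mathcal G)=2\mathfrak R_N(\mathcal G)+2\mathfrak R_m(\mathcal G)+\xi .$$
These are read as $+\infty$ when a count they involve is zero. The estimator has three steps.

1. On $S'$, choose $\hat g\in\mathcal G$ maximizing $\hat P_X'g-\hat P_0'g$. We assume the maximum is attained, as it is for binary classes and kernel balls.
2. Let $\hat F(t)$ be the average of $\prod_j(t-\hat g(x_j))$ over the positive bags of $S$. Set $\hat b=\max\{t\in[0,1]:\hat F(t)\le\eta\}$.
3. Output
$$\hat\pi=\min\Big\{1,\ \frac{(\hat P_X\hat g-\hat P_0\hat g-\xi)_+}{\hat b-\hat P_0\hat g+\xi}\Big\}.\tag{4}$$

If a step is undefined or the denominator is not positive, set $\hat\pi=0$. The procedure uses none of $\theta$, $\Delta$, $q_r$ or $r_0$.

Let $\mathcal L=\{L(f(\cdot),y)/M:f\in\mathcal F,\ y\in\{0,1\}\}$. The following bound is proved in **Appendix A**.

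**Theorem 2.** *In every model, the following statements hold together with probability at least $1-\delta$.*

*(i) We have $\hat\pi\le\pi$ and*
$$\sup_{f\in\mathcal F}\big|\hat R_{L,\hat\pi}(f)-R_L(f)\big|\le M\big(2\sigma(\mathcal L)+\pi-\hat\pi\big).$$

*(ii) If $\pi\Delta>4\sigma'(\mathcal G)$, then*
$$\pi-\hat\pi\le\pi\min_{r_0\le r\le k}\Big(\frac{2\eta}{q_r(\Delta/2)^k}\Big)^{1/r}+\frac{8\xi}{\Delta}.\tag{5}$$

**Remark 1.** As in Peng and Zhang's Theorem 2, let $\mathcal X$ be a subset of Euclidean space, let $\mathcal F$ be a ball in the reproducing kernel Hilbert space of a bounded kernel, and let $L$ be bounded and Lipschitz. Take $\mathcal G=\{(1+h)/2:\|h\|\le1\}$, with the norm of a Gaussian kernel. Both Rademacher complexities are then $O(j^{-1/2})$, and $\Delta>0$ whenever $P_0\ne P_1$. So in every such model, the condition in (ii) holds with probability tending to one, and the uniform error is
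$$O\big(n^{-1/(2r_0)}\big).$$
I.i.d. labels have $r_0=1$. For bounded bags and distinct classes, their conclusion therefore holds at rate $n^{-1/2}$ without knowledge of the prior. Our estimator is consistent but not unbiased.

**Remark 2.** The proof also allows the minimum in Eq. (5) to be replaced by $P_1(1-\hat g)/P_0(1-\hat g)$. This is the relative bias of the usual ratio estimate based on irreducibility. The method thus benefits from an anchor set when $\hat g$ finds one.

### 4.3 Bound the Estimation Error from Below

In Sections 4.3 and 4.4, all bags have size exactly $k$, $\delta\le1/16$ and $n\ge\log(1/\delta)$. Write
$$\zeta_r=\Big(\frac{\log(1/\delta)}{n}\Big)^{1/(2r)}\le1 .$$
The $0$–$1$ risk of the constant classifier $0$ is $\pi$, so lower bounds for the prior are also lower bounds for risk estimation. The next theorem is proved in **Appendix B**.

**Theorem 3.** *(i) Let $\theta\in(0,1)$ and $\Delta\in(0,\frac12]$. There are two models on a two-point space, both with this $\theta$ and with $\mathrm{TV}(P_0,P_1)\ge\Delta$, such that every estimator of $\pi$ has error at least*
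$$\frac\theta{16}\min\Big\{1,\frac{\zeta_k}{\Delta}\Big\}$$
*with probability greater than $\delta$ in one of them.*

*(ii) Take any model with $P_1\ge\beta P_0$ for some $\beta>0$. There is $c=c(\theta,\beta,k)>0$ with the following property. For every $n$ and $\delta$ there is a second model such that every estimator of the prior has error at least $c\pi\zeta_{r_0}$ with probability greater than $\delta$ in one of the two.*

**Remark 3.** For $\theta$ bounded away from $0$ and $1$, the choice $r=k$ in Eq. (5) gives $O(\zeta_k/\Delta)$, with a constant independent of $k$ (see Eq. (8)). So once the condition of Theorem 2(ii) holds, part (i) matches the upper bound in $n$, $k$, $\delta$ and $\Delta$.

In part (ii), the second model tends to the first as $n$ grows. Hence the exponent $1/(2r_0)$ is locally optimal at every model with distinct classes where irreducibility fails. We do not claim that the factor $(\Delta/2)^{-k/r}$ is optimal for $r<k$.

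### 4.4 Learn without Assumptions on the Classes

The prior becomes hard to estimate as $\Delta\to0$, but an accurate classifier may still be within reach. Let $R$ be the $0$–$1$ risk, and let $\mathcal H$ be a class of binary classifiers with finite VC dimension $d\ge2$.

Define $\mathcal E$ as the infimum of all $\varepsilon$ for which some learner achieves
$$R(\hat h)-\inf_{h\in\mathcal H}R(h)\le\varepsilon$$
with probability at least $1-\delta$ in every model with the given $k$ and $\theta$. The learner may know $\theta$, and may be randomized or improper. The following result is proved in **Appendix C**.

**Theorem 4.** *Let $\theta\in[\theta_0,1-\theta_0]$ with $\theta_0>0$, and put*
$$\lambda=1-2\theta,\qquad \psi=\frac{\sqrt{\lambda^2+4\zeta_k}-\lambda}{2}.$$
*Up to constant factors that depend only on $\theta_0$,*
$$\mathcal E\asymp\min\Big\{1,\ \sqrt{\frac d{nk}}+\psi\Big\}.$$
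*The upper bound is attained by minimizing Eq. (1) over $\mathcal H$ with the $0$–$1$ loss and $p=\hat\pi$, where $\hat\pi$ is computed with $\mathcal G=\mathcal H\cup(1-\mathcal H)$. This learner does not use $\theta$.*

When $n$ grows and the other parameters are fixed, there are three regimes:

| Fraction of positive bags | Order of $\mathcal E$ |
|---|---|
| $\theta<1/2$ | $n^{-1/(2k)}$ |
| $\theta=1/2$ | $n^{-1/(4k)}$ |
| $\theta>1/2$ | $2\theta-1$ |

Thus distribution-free agnostic learning at the instance level is possible exactly when $\theta\le1/2$.

## 5 Examples

We report no experiments. Two examples illustrate the results.

**Dependent labels.** In the experiments of Peng and Zhang, $K$ is uniform on $\{1,\dots,9\}$, and in a positive bag $W$ is uniform on $\{1,\dots,K\}$. These labels are not i.i.d., but this label law is allowed in our model. It has $q_1=\frac19\sum_{j=1}^9\frac1j>0.31$, so Theorem 2 gives the rate $n^{-1/2}$.

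**Overlapping classes.** Let $k=2$, $\theta=\frac12$, $P_0=\mathrm{Ber}(\frac14)$ and $P_1=\mathrm{Ber}(\frac12)$. Let a positive bag contain one or two positives with equal probability, so that $\pi=\frac38$. Estimators based on irreducibility target $1-\min_xP_X(x)/P_0(x)=\frac18$. With $g(x)=x$ we have $F_g(t)=(t-\frac12)(t-\frac38)$, and Eq. (2) returns the correct value $\frac38$.

## 6 Conclusion

When instances are independent given their labels and the classes differ, the presence of a positive instance in each positive bag determines the class prior. This gives a uniformly consistent instance-level risk estimator under arbitrary label dependence. Its optimal rate is set by the smallest number of positives in a positive bag. With no assumption on the classes, the minimax excess error has a phase transition at balanced bag labels.

## A Proof of Theorem 2

**Lemma 1.** *For a fixed class $\mathcal G$ of $[0,1]$-valued functions, except with probability $4e^{-\ell}$,*
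$$\sup_{g\in\mathcal G}|\hat P_0g-P_0g|+\sup_{g\in\mathcal G}|\hat P_Xg-P_Xg|\le\sigma(\mathcal G).$$
*For a single fixed $g$, the two deviations sum to at most $\xi$, except with probability $6e^{-\ell}$.*

*Proof.* Let $\pi_S=\sum_iW_i/N$, where $i$ runs over the bags of $S$. The variables $W_i-\pi K_i$ are independent, centered, and lie in $[-\pi k,(1-\pi)k]$. Their sum is $N(\pi_S-\pi)$. By Hoeffding's inequality, $|\pi_S-\pi|\le k\sqrt{n\ell/2}/N$ except with probability $2e^{-\ell}$.

Now condition on all bag sizes and instance labels. The instances are independent, $\hat P_0g$ has mean $P_0g$, and $\hat P_Xg$ has mean $P_0g+\pi_SDg$. The latter is within $|\pi_S-\pi|$ of $P_Xg$. Applying (F1) to both averages and using $N\ge m$ proves the first claim. For the second, use the two-sided Hoeffding inequality in place of (F1). ∎

**Lemma 2.** *If $\hat F$ is computed with a fixed score $g$, then $\sup_{t\in[0,1]}|\hat F(t)-F_g(t)|\le\eta$ except with probability $e^{-\ell}$.*

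*Proof.* Condition on the bag labels only. The positive bags are then i.i.d. Each contributes a polynomial that is bounded by $1$ on $[0,1]$, with derivative bounded by $k$. For $Z=\hat F-F_g$, bounding first moments by standard deviations gives
$$\mathbb E\sup_{t\in[0,1]}|Z(t)|\le\mathbb E|Z(0)|+\int_0^1\mathbb E\Big|\frac{dZ}{dt}\Big|\,dt\le\frac{1+k}{\sqrt{n_+}}.$$
Replacing one bag changes the supremum by at most $2/n_+$. By McDiarmid's inequality, the supremum exceeds its mean by more than $\sqrt{2\ell/n_+}$ with probability at most $e^{-\ell}$. ∎

*Proof of Theorem 2.* Apply Lemma 1 to $\mathcal G$ on $S'$ and to $\mathcal L$ on $S$. Conditionally on $S'$, apply Lemmas 1 and 2 to the single score $\hat g$ on $S$. The total failure probability is at most $15e^{-\ell}\le\delta$. We work on the event where all four conclusions hold.

Subtracting $R_L$ from Eq. (1) gives, for all $p\in[0,1]$,
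$$\sup_f|\hat R_{L,p}(f)-R_L(f)|\le M\big(2\sigma(\mathcal L)+|p-\pi|\big).$$
So (i) follows once we show $\hat\pi\le\pi$. If one of $m,m',n_+$ is zero, then $\hat\pi=0$ and (ii) is vacuous, so assume they are positive.

Put $a=P_0\hat g$, $b=P_1\hat g$ and $\gamma=b-a$. The numerator in Eq. (4) lies between $\pi\gamma-2\xi$ and $(\pi\gamma)_+$. If $\gamma\le0$, then $\hat\pi=0\le\pi$.

Suppose $\gamma>0$. Since $F_{\hat g}(b)=0$, we have $\hat F(b)\le\eta$. Hence $\hat b$ exists, $\hat b\ge b$, and $F_{\hat g}(\hat b)\le2\eta$. Let
$$B=\hat b-a\ge\gamma,\qquad u=\frac{\hat b-b}{B}=1-\frac\gamma B\in[0,1).$$
The denominator in Eq. (4) lies in $[B,B+2\xi]$. Therefore $\hat\pi\le\pi\gamma/B\le\pi$, which proves (i). Also
$$\hat\pi\ge\frac{\pi(1-u)B-2\xi}{B+2\xi}\ge\pi(1-u)-\frac{4\xi}{\gamma}.\tag{6}$$
By Eq. (3), for every $r$,
$$2\eta\ge F_{\hat g}(\hat b)=\mathbb E\big[u^WB^K\mid Y=1\big]\ge q_r\,u^r\gamma^k.\tag{7}$$

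Finally, $\hat P'_Xg-\hat P'_0g$ is within $\sigma'(\mathcal G)$ of $\pi Dg$ for all $g\in\mathcal G$. The choice of $\hat g$ therefore gives $\pi\gamma\ge\pi\Delta-2\sigma'(\mathcal G)$. Under the condition in (ii), this yields $\gamma\ge\Delta/2>0$, and Eqs. (6) and (7) give Eq. (5).

Remark 2 follows from Eq. (6), because $\hat b\le1$ implies $u\le(1-b)/(1-a)$. ∎

## B Proof of Theorem 3

We first construct two models on $\{0,1\}$. Take $\gamma,u\in(0,\frac12]$, and put
$$a=\tfrac12-\gamma,\qquad s=\frac{u\gamma}{1-u}\le\gamma .$$
Both models have $\mathrm P(Y=1)=\theta$ and $P_0=\mathrm{Ber}(a)$.

- **Model I.** The positive class is $\mathrm{Ber}(\frac12)$, and all instances of a positive bag are positive.
- **Model II.** The positive class is $\tilde P_1=\mathrm{Ber}(\frac12+s)$. With $|y|=\sum_jy_j$, the labels of a positive bag have law
$$\mu(y)=u^{k-|y|}(1-u)^{|y|}-(-1)^{|y|}u^k .$$

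**Lemma 3.** *Model II is well defined, and the two priors are $\theta$ and $\theta(1-u)$. If $s\le\zeta_k/4$, every test between the models based on $2n$ bags errs with probability greater than $\delta$ in one of them.*

*Proof.* We have $\mu(0)=0$, and $\mu\ge0$ because $u\le\frac12$. The alternating term vanishes when summed over any one coordinate. So $\mu$ has total mass one and, since $k\ge2$, its marginals are $\mathrm{Ber}(1-u)$. This gives the priors.

In Model I, a positive bag is uniform on $\{0,1\}^k$. In Model II, its law is
$$\big(uP_0+(1-u)\tilde P_1\big)^{\otimes k}-\big(u(P_0-\tilde P_1)\big)^{\otimes k}.$$
The mixture in the first term is $\mathrm{Ber}(\frac12)$, because $u\gamma=(1-u)s$. The signed measure $u(P_0-\tilde P_1)$ has masses $\pm u(\gamma+s)=\pm s$. So every point of $\{0,1\}^k$ has probability $2^{-k}\pm s^k$, and the $\chi^2$ divergence from the uniform law is $(2s)^{2k}$.

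Negative bags have the same law in both models. The KL divergence between the samples is therefore at most
$$2n(2s)^{2k}\le2\cdot4^{-k}\log(1/\delta)\le\tfrac18\log(1/\delta),$$
and (F3) applies. ∎

The proof also shows that any $k-1$ instances of a positive bag have the same law in both models. So these marginal laws, and in particular $P_X$ and $P_0$, do not identify $\pi$.

*Proof of Theorem 3(i).* Take $\gamma=\Delta$ and $s=\min\{\zeta_k/4,\Delta\}$, which corresponds to $u=s/(s+\Delta)\le\frac12$. The priors differ by
$$\theta u\ge\frac{\theta s}{2\Delta}\ge\frac\theta8\min\Big\{1,\frac{\zeta_k}\Delta\Big\}.$$
Given an estimator, test by choosing the nearer prior. This test errs only if the estimation error is at least half the gap, so Lemma 3 proves the claim. ∎

*Proof of Theorem 3(ii).* Note that $\beta\le1$. For $0<u\le\beta/2$, define a second model by changing each positive label to $0$ independently with probability $u$, and using the positive class
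$$\tilde P_1=\frac{P_1-uP_0}{1-u}.$$
Its prior is $\pi(1-u)$. Since $uP_0+(1-u)\tilde P_1=P_1$, the joint law of the instances of a bag, ignoring the bag label, is unchanged.

A positive bag becomes negative with probability $v=\mathbb E[u^W\mid Y=1]\le u^{r_0}$. Let $Q$ be the law of a positive bag in the first model. The parts of the observed law with $Y=0$ and $Y=1$ change from $(1-\theta)P_0^{\otimes k}$ and $\theta Q$ to
$$(1-\theta+\theta v)P_0^{\otimes k}\qquad\text{and}\qquad\theta Q-\theta vP_0^{\otimes k}.$$
Because $Q\ge\beta^kP_0^{\otimes k}$, the $\chi^2$ divergence for one bag is at most $Av^2$, where $A=\theta^2/(1-\theta)+\theta\beta^{-k}$.

Choose $u=2c\,\zeta_{r_0}$ with $2c=\min\{\beta/2,(8A)^{-1/2}\}$. The KL divergence between the samples is at most $2nAu^{2r_0}\le\frac14\log(1/\delta)$. The priors differ by $2c\pi\zeta_{r_0}$, so (F3) and the nearer-prior test finish the proof. ∎

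## C Proof of Theorem 4

Write $\zeta=\zeta_k$. The symbols $\lesssim$ and $\gtrsim$ hide constants that depend only on $\theta_0$. The number $\psi$ is the positive solution of
$$\psi(\psi+\lambda)=\zeta .$$
Since $\zeta\le1$ and $|\lambda|<1$, we have $\psi>-\lambda$ and $\zeta/2\le\psi\le2$. If $\lambda\ge0$, then $\psi\le1$.

### C.1 Upper Bound

We have $\ell\le3\log(1/\delta)$ and $\zeta_1\le\zeta$. If $n<2\ell/\theta_0^2$, then $\psi\gtrsim1$ and there is nothing to prove.

Otherwise, by Hoeffding's inequality, each half of the sample contains at least $\theta_0n/2$ bags of each label, except with probability $4e^{-\ell}$. We intersect this event with that of Appendix A. The total failure probability is at most $19e^{-\ell}\le\delta$.

For the $0$–$1$ loss, $\mathcal L=\mathcal G$, and $\mathfrak R_j(\mathcal G)\le\mathfrak R_j(\mathcal H)+j^{-1/2}$. Write $\sigma=\sigma(\mathcal G)$ and $\sigma'=\sigma'(\mathcal G)$. We have $N=nk$, $m\gtrsim nk$ and $\eta\lesssim k\zeta_1$. Using (F2) and $k^{1/k}\le2$,
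$$\xi\lesssim\zeta,\qquad(2\eta)^{1/k}\lesssim\zeta,\qquad\sigma+\sigma'\lesssim\sqrt{\frac d{nk}}+\zeta .\tag{8}$$

Define
$$J_p(h)=2(1-p)P_0h-P_Xh=(1-2p)P_0h-\pi Dh .$$
Then $R(h)=\pi+J_\pi(h)$, and Eq. (1) is within $2\sigma$ of $p+J_p(h)$. So the empirical minimizer $\hat h$ satisfies $J_{\hat\pi}(\hat h)-J_{\hat\pi}(h)\le4\sigma$ for every $h\in\mathcal H$.

Fix $h\in\mathcal H$, and put
$$z=R(\hat h)-R(h)-4\sigma,\qquad v=P_0(h-\hat h).$$
We may assume $z>0$. Comparing $J_\pi$ with $J_{\hat\pi}$ gives
$$z\le2(\pi-\hat\pi)v .\tag{9}$$
Since $\hat\pi\le\pi$, this forces $0<v\le1$. Next, $\pi\le\theta$ implies $1-2\pi\ge\lambda$, so
$$z\le-(1-2\pi)v-\pi D(\hat h-h)\le-\lambda v+2\pi\Delta .\tag{10}$$

If $\pi\Delta\le4\sigma'$, then Eq. (10) gives $z\le\psi+8\sigma'$.

If $\pi\Delta>4\sigma'$, then Eq. (5) with $r=k$ and Eq. (8) give $(\pi-\hat\pi)\Delta\lesssim\zeta$. Using $v\le1$, then Eq. (10), then Eq. (9),
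$$z(z+\lambda)\le\frac zv\,(z+\lambda v)\le\frac zv\cdot2\pi\Delta\le4(\pi-\hat\pi)\Delta\le C\zeta$$
for some $C=C(\theta_0)\ge1$. If $z>C\psi$, the left side would exceed $C\psi(\psi+\lambda)=C\zeta$. Hence $z\le C\psi$.

In both cases, Eq. (8) and $\zeta\le2\psi$ give $R(\hat h)-R(h)\lesssim\sqrt{d/(nk)}+\psi$. The excess risk is also at most $1$. ∎

### C.2 Lower Bound

**The term $\psi$.** Place Models I and II on two points shattered by $\mathcal H$, so that $\mathcal H$ contains a Bayes classifier for each. Let $\Gamma$ be the change in risk when the prediction at the point $1$ is switched from $0$ to $1$, that is, $\Gamma=(1-\pi)P_0(\{1\})-\pi P_1(\{1\})$. In the two models,
$$\Gamma_{\rm I}=\frac\lambda2-(1-\theta)\gamma,\qquad\Gamma_{\rm II}=\Gamma_{\rm I}+2\theta ua .$$
We choose $u$ and $\gamma$ so that these have opposite signs. Recall that $s\le2u\gamma$.

*Case $\lambda\ge0$.* Take
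$$z=\frac{\theta^2\psi}{32},\qquad u=\frac\psi8,\qquad\gamma=\frac{\lambda+2z}{2(1-\theta)} .$$
Then $a=\frac{\theta-2z}{2(1-\theta)}\ge\frac\theta4$, so $u,\gamma\in(0,\frac12]$. Since $2(1-\theta)\ge1$, we have $\gamma\le\lambda+\psi$, and so $s\le\psi(\psi+\lambda)/4=\zeta/4$. Finally,
$$\Gamma_{\rm I}=-z,\qquad\Gamma_{\rm II}\ge-z+\frac{\theta^2\psi}{16}=z .$$

*Case $\lambda<0$.* Take
$$z=\frac{(1-\theta)\psi}{16},\qquad u=\frac{|\lambda|/2+2z}{\theta},\qquad\gamma=\frac{(1-\theta)(\psi+\lambda)}{16}.$$
Then $0<\gamma\le z\le(1-\theta)/8$ and $\theta u\le\theta-\frac12+\frac{1-\theta}4\le\frac\theta2$, so $u,\gamma\in(0,\frac12]$. Also $u\le|\lambda|+4z\le2\psi$, so $s\le4\psi\gamma\le\zeta/4$. Finally,
$$\Gamma_{\rm I}=-\frac{|\lambda|}2-\frac{(1-\theta)^2(\psi+\lambda)}{16}\le-\frac{(1-\theta)^2\psi}{16},\qquad\Gamma_{\rm II}=2z-(1-\theta+2\theta u)\gamma\ge z .$$

In both cases, predicting $0$ at the point $1$ costs excess risk at least $\theta_0^2\psi/32$ in Model I, and predicting $1$ costs at least as much in Model II. The learner's prediction at this point is a test between the models. By Lemma 3, $\mathcal E\ge\theta_0^2\psi/32$.

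**The term $\sqrt{d/(nk)}$.** If $d=2$, this term is at most $n^{-1/2}\le\zeta\le2\psi$. For $d\ge3$ we use Assouad's hypercube argument [Tsybakov, 2009]. Let $j=\lfloor(d-1)/2\rfloor\ge d/4$, take shattered points $x_0,x_1^\pm,\dots,x_j^\pm$, and put
$$\rho=\frac16\min\Big\{1,\sqrt{\frac j{nk}}\Big\}.$$
Let all instances of a positive bag be positive, so that $\pi=\theta$. For $\omega\in\{\pm1\}^j$, define
$$(1-\theta)P_0(\{x_i^\pm\})=\frac{\theta_0}{2j},\qquad\theta P_1(\{x_i^\pm\})=\frac{\theta_0(1\pm\omega_i\rho)}{2j},$$
with the remaining mass of each distribution on $x_0$.

If two sign vectors differ in one coordinate, the KL divergence between the samples is
$$2nk\cdot\frac{\theta_0\rho}{j}\log\frac{1+\rho}{1-\rho}\le\frac{8nk\theta_0\rho^2}{j}\le\frac19 .$$
By Pinsker's inequality, their total variation distance is less than $\frac14$.

Let $T$ be the fraction of indices $i$ at which the learner disagrees with the Bayes classifier on $x_i^+$. For uniform $\omega$, each index is a disagreement with probability at least $\frac38$. Hence $\mathbb ET\ge\frac38$, which implies $\mathrm P(T\ge\frac14)\ge\frac16>\delta$. The same probability bound then holds for some fixed $\omega$.

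Each disagreement costs $\theta_0\rho/(2j)$, and $\mathcal H$ contains a Bayes classifier. Therefore
$$\mathcal E\ge\frac{\theta_0\rho}8\gtrsim\min\Big\{1,\sqrt{\frac d{nk}}\Big\}.$$
Taking the larger of the two lower bounds completes the proof. ∎
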